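# How Many Announcements Must Be Relatively Exogenous? Identification and Minimax Inference in High-Frequency Event Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event study regressions are justified by relative exogeneity: the policy news is $R$ times larger than the background noise, with $R$ large, at every announcement. We ask what can be learned about a linear causal effect when this holds at only $k$ of $n$ announcements, and their dates are unknown. The background noise is conditionally normal, with arbitrary volatilities and an endogeneity correlation of at most $\rho$. The distribution of the news is otherwise unrestricted. For every $2\le k\le n$, the minimax estimation error is, up to constants,

$$\frac1R\left[\Big(\frac nk\Big)^{\frac2\pi\arcsin\rho}-1+\frac nk\Big(n^{\frac1{k-1}}-1\Big)+\frac1{\sqrt n}+\frac1R\right].$$

For $k=1$ it is infinite. Two relatively exogenous announcements therefore suffice as $R\to\infty$, while the usual super-consistent rate tolerates only $O(\sqrt n)$ exceptions. The arcsine exponent also gives the worst-case width of the identified set. We construct an estimator that attains the rate, and a confidence interval of rate-optimal length that is valid in finite samples even if $k=0$. Both need only an upper bound on $\rho$.

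## 1 Introduction

A high-frequency event study regresses the change in an outcome on the change in a policy variable over short windows around announcements. Casini and McCloskey (2024) showed that a short window does not by itself remove simultaneity or omitted variables. These become negligible when the policy news dwarfs everything else in the window, a condition they call *relative exogeneity*. If the news is $R$ times larger than the background noise at each of $n$ announcements, least squares has sampling error of order $1/(R\sqrt n)$ and bias of order $1/R^2$.

They stress that the condition is imposed at every announcement. They also warn that a large sample variance of the policy variable may come from a few dates. Many meetings bring no news, and some large moves occur when the background noise is large too. A researcher may therefore believe that some announcements are relatively exogenous without being able to name them.

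This paper determines how many such announcements are needed and what it costs not to know their dates. We work in the linear model and keep the bound $\rho$ on the endogeneity correlation that Casini and McCloskey use for bias-aware inference. The answer depends on it through

$$\tau=\frac2\pi\arcsin\rho ,$$

which is Kendall's rank correlation for a normal pair with correlation $\rho$.

We obtain three sets of results. First, if a share $p$ of announcements is relatively exogenous, the widest identified set has diameter of order $R^{-1}(p^{-\tau}-1+R^{-1})$. At $\rho=1/2$, which Casini and McCloskey regard as strong endogeneity, the width grows only like the cube root of $1/p$.

Second, we find the finite-sample minimax rate for all $k$, $n$ and $R$, with no logarithmic gap. When $k$ is small, the main difficulty is that other announcements can agree with one another by chance.

Third, we construct a confidence interval that is valid whether or not any announcement is relatively exogenous. Its length adapts to $k$, to $R$ and to the actual value of $\rho$. It uses no control sample.

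Two arguments produce the exponent. The upper bound uses an oscillating kernel whose expectation at the true effect is nonnegative for every announcement, whatever the distribution of its news. The lower bound uses Brownian motion on covariance matrices to hide relatively exogenous announcements inside an ordinary stochastic volatility model.

Section 2 presents the model and the identification results and discusses earlier work. Section 3 constructs the confidence interval and the estimator. Section 4 shows that their rates cannot be improved. Section 5 concludes, and the Appendix contains the proofs.

## 2 Identification When Few Announcements Are Relatively Exogenous

Section 2.1 states the conditions, Section 2.2 gives the results, and Section 2.3 relates them to the literature.

### 2.1 Event Study Design and Identification Conditions

At announcements $t=1,\dots,n$, with $n\ge2$, we observe a policy variable $D_t$ and an outcome $Y_t$, where

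$$Y_t=\beta D_t+U_t,\qquad D_t=A_t+V_t. \tag{2.1}$$

The policy news $A_t$ and the background noise $(U_t,V_t)$ are unobserved.

This covers the simultaneous system $Y_t=\beta D_t+Z_t'\theta_1+u_t$, $D_t=\lambda Y_t+Z_t'\theta_2+e_t$ with omitted factors $Z_t$. There $U_t=Z_t'\theta_1+u_t$, $V_t=(\lambda U_t+Z_t'\theta_2)/(1-\lambda\beta)$ and $A_t=e_t/(1-\lambda\beta)$. An independent normal component of $e_t$ that is also present on ordinary days may be counted in $V_t$.

**Assumption 1** (Background noise). *The triples $(A_t,U_t,V_t)$ are independent across $t$. The pair $(U_t,V_t)$ is centered normal with standard deviations $\sigma_{U,t},\sigma_{V,t}>0$, and is independent of $A_t$.*

**Assumption 2** (Bounded endogeneity). *For some $\rho\in(0,1)$, $|\mathrm{Corr}(U_t,V_t)|\le\rho$ for all $t$.*

The volatilities, the correlation and the law of $A_t$ may change arbitrarily with $t$. The news may be zero, discrete, skewed or heavy-tailed. The results can also be applied conditionally on the paths of the news and of the background covariance matrices. These paths may then be serially dependent, provided the background pairs are conditionally independent and centered normal.

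**Definition 1.** Let $R\ge1$ and $\sigma_t=\max(\sigma_{U,t},\sigma_{V,t})$. Announcement $t$ is *$R$-exogenous* if $\mathbb P(|A_t|\le uR\sigma_t)\le u$ for all $u>0$.

The condition holds if $A_t$ is normal with variance at least $R^2\sigma_t^2$, which is the variance-ratio form of relative exogeneity. It also holds if $A_t$ has a density bounded by $1/(2R\sigma_t)$, or if $|A_t|\ge R\sigma_t$ almost surely. Our lower bounds use only the first case.

Let $\mathcal P_{n,k}(b,\rho,R)$ be the set of laws of the sample that satisfy Assumptions 1–2 with $\beta=b$ and have at least $k$ announcements that are $R$-exogenous. For $k=0$ we omit $R$.

For the population problem, fix $p\in(0,1]$ and let $Q$ be the law of $(D,Y)$ at a randomly drawn announcement. The *identified set* $\mathcal B(Q)$ contains $b$ if $Q$ is a mixture of single-announcement laws that satisfy Assumptions 1–2 with $\beta=b$, with weight at least $p$ on $R$-exogenous ones.

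### 2.2 Identification Results

**Theorem 1.** *There are constants $0<c<C<\infty$, depending only on $\rho$, such that for all $p\in(0,1]$ and $R\ge1$,*

$$\frac cR\Big(p^{-\tau}-1+\frac1R\Big)\le\sup_Q\operatorname{diam}\mathcal B(Q)\le\frac CR\Big(p^{-\tau}-1+\frac1R\Big).$$

At $p=1$ this is the familiar bias of order $R^{-2}$. For any $p>0$, the set shrinks to a point as $R\to\infty$. Least squares does not share this property, because one volatile announcement can move it arbitrarily far.

To explain the exponent, define the *slope* of announcement $t$ as $X_t=Y_t/D_t$. If the news is centered normal, the slope is Cauchy. Write its location and scale as the real and imaginary parts of a complex number $z_t$, as in McCullagh (1996). Assumption 2 places $z_t$ in the cone

$$\Gamma_\beta=\{z:\ \operatorname{Im}z>0,\ |\operatorname{Re}z-\beta|\le\rho|z-\beta|\},$$

which has vertex $\beta$ and opening angle $\pi\tau$. Relative exogeneity places $z_t$ within about $1/R$ of the vertex.

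A Cauchy law is the law of the point where planar Brownian motion first hits the real line. It is therefore unchanged if its parameter is replaced by a stopped Brownian motion started there. From distance $d$, that motion comes within $1/R$ of the vertex before leaving the cone with probability of order $(Rd)^{-1/\tau}$. Setting this equal to $p$ gives $d=p^{-\tau}/R$. The proof extends this argument from the slope to the joint law of $(D,Y)$.

The upper bound must also cover non-normal news. It uses the kernels

$$\psi_\gamma(u)=\operatorname{Re}\,(1-iu)^{-\gamma}=\frac{\cos(\gamma\arctan u)}{(1+u^2)^{\gamma/2}},\qquad\gamma\ge1 .$$

Fix $\bar\rho\in[\rho,1)$. Put $\kappa=\sqrt{1-\bar\rho^2}$ and $K_\gamma=e^{1/2}\,\mathbb E(1+\mathcal Z^2/\kappa^2)^{\gamma/2}$, where $\mathcal Z$ is standard normal.

**Proposition 1.** *Let Assumptions 1–2 hold, and let $h>0$ and $\gamma\ge1$.*

*(i) For every $x\ne\beta$, $\ |\mathbb E\psi_\gamma((X_t-x)/h)|\le K_\gamma(h/|x-\beta|)^\gamma$.*

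*(ii) If $\gamma\le1/\tau$, then $\mathbb E\psi_\gamma((X_t-\beta)/h)\ge0$.*

*(iii) If announcement $t$ is $R$-exogenous and $h\ge50\gamma/R$, then $\mathbb E\psi_\gamma((X_t-\beta)/h)\ge1/2$.*

By (i), the expected kernel can be large only near $\beta$, and a larger $\gamma$ localizes better. By (iii), the relatively exogenous announcements make it large at $\beta$. Part (ii) is the main step: although the kernel takes negative values, the other announcements cannot cancel this signal.

A correlation bound below one is necessary. If $k\le n/2$, put $k$ of the $z_t$ at $b+i/(2R)$ and the rest at $b'+i/(2R)$. However far apart $b$ and $b'$ are, both fit the model once $\rho$ is close enough to one.

### 2.3 Relation to the Literature

Rigobon and Sack (2004) observed that the event study bias vanishes as the variance ratio diverges. Casini and McCloskey (2024) developed the formal theory, including nonlinear responses, for $k=n$. Their bias-aware interval uses the background variances, which they estimate from control days under stationarity.

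Identification through heteroskedasticity (Rigobon, 2003) restricts how covariances change across regimes. Casini, McCloskey, Rolla and Pala (2025) allow the resulting instrument to be relevant only in an unknown subsample. Here there is no instrument, and the background covariance need not be stable.

The closest statistical problem is the subset-of-signals model of Liang and Yuan (2020), which builds on Chierichetti, Dasgupta, Kumar and Lattanzi (2014). In that model $n$ normal observations share a mean, and an unknown $k$ of them have variance at most one. Compton and Valiant (2024) obtained the optimal error up to logarithms. It is $(n/k^4)^{1/2}$ for $\log n\lesssim k\le n^{1/4}$ and $(n/k^4)^{1/6}$ for larger $k$. Han, Shetty and Shkrob (2026) give an empirical Bayes treatment, and Compton and Schramm (2026) study regression.

In all of these models the noisy observations are centered at the truth. Endogeneity instead allows each to be biased in proportion to its own unknown scale, and this changes the answer. In the subset-of-signals model, $k$ slightly above $n^{1/4}$ is enough to beat the order of accuracy of one good observation. With any $\rho>0$, this requires $k/n\to1$.

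Several ideas below are borrowed:

- Locating an effect where ratio estimates cluster underlies the invalid-instrument methods of Hartwig, Davey Smith and Bowden (2017) and Guo, Kang, Cai and Small (2018).
- Chierichetti et al. (2014) use small clusters, and the power $1+1/(k-1)$ appears in their upper bound.
- Devroye, Lattanzi, Lugosi and Zhivotovskiy (2023) and Compton and Valiant (2024) intersect confidence intervals. Pensia, Jog and Loh (2022) combine cluster estimators with the median.
- Le, Bariletto, Rinaldo and Ho (2026) derive non-identifiability of mixtures from differential equations satisfied by the kernel. Nguyen and Nguyen (2026) use stopped Brownian motion for univariate location-scale normal mixtures.

To our knowledge, the arcsine exponent, Proposition 1(ii), and the rates and adaptive inference under endogeneity are new.

## 3 Estimation and Inference

### 3.1 A Bias-Aware Confidence Interval

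Fix a level $a\in(0,1)$ and a correlation bound $\bar\rho\in(0,1)$. We intersect two families of intervals.

*Kernel intervals.* Let $N(x,y)=\#\{t:|X_t-x|\le y\}$ and $\ell=\sqrt{\log(4n^2/a)}+\sqrt2$. For $x\in\mathbb R$, $h>0$ and $\gamma\ge1$, define

$$\mathcal E(x,h,\gamma)=\int_0^\infty|\psi_\gamma'(s)|\big(2\ell\sqrt{N(x,sh)}+\ell^2\big)\,ds,$$

$$W(x,h,\gamma)=\sum_{t=1}^n\psi_\gamma\Big(\frac{X_t-x}h\Big)-\mathcal E(x,h,\gamma).$$

Whenever $W(x,h,\gamma)>0$, form the interval

$$\Big[x\pm h\big(nK_\gamma/W(x,h,\gamma)\big)^{1/\gamma}\Big]. \tag{3.1}$$

*Cluster intervals.* Let $d_{t,1}\le\dots\le d_{t,n-1}$ be the distances from $X_t$ to the other slopes, and let $m_{t,j}=(j^{-1}\sum_{l\le j}\sqrt{d_{t,l}})^2$. The square roots accommodate the heavy tails of the slopes. For each $t$ and each $1\le j\le n-1$, form the interval

$$\Big[X_t\pm\frac{2e^3}\kappa\,\frac nj\Big(\frac{2n}a\Big)^{1/j}m_{t,j}\Big]. \tag{3.2}$$

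Let $\mathrm{CI}$ be the intersection of all the intervals (3.1) and (3.2). Since $W$ is continuous, rational $(x,h,\gamma)$ suffice.

**Theorem 2.** *For every $n\ge2$ and every law in $\mathcal P_{n,0}(\beta,\bar\rho)$, $\ \mathbb P(\beta\in\mathrm{CI})\ge1-a$.*

### 3.2 Properties of the Estimator

Let $\widehat\beta$ be the point of $\mathrm{CI}$ closest to the sample median of the slopes. If $\mathrm{CI}$ is empty, let it be the median. For $2\le k\le n$, define

$$r_{n,k}=\frac1R\left[\Big(\frac nk\Big)^\tau-1+\frac nk\big(n^{1/(k-1)}-1\big)+\frac1{\sqrt n}+\frac1R\right].$$

**Theorem 3.** *For every $\rho\in(0,\bar\rho]$ there is a constant $C$, depending only on $(\rho,\bar\rho,a)$, with the following property. For all $2\le k\le n$, all $R\ge1$ and every law in $\mathcal P_{n,k}(\beta,\rho,R)$, with probability at least $1-3a$,*

$$|\widehat\beta-\beta|\le C\,r_{n,k}\qquad\text{and}\qquad\operatorname{length}(\mathrm{CI})\le C\,(r_{n,k}+1/R).$$

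The procedures do not use $k$, $R$ or $\rho$, so the theorem applies with whichever valid triple gives the best bound. In particular, a cautious choice of $\bar\rho$ affects only the constant. The exponent is set by the actual endogeneity.

## 4 Worst-Case Error and Worst-Case Length

The procedures above discard the sizes of the moves and use only the slopes. The next theorem shows that procedures using the full data cannot achieve a better rate. Suprema are over $\beta\in\mathbb R$ and laws in $\mathcal P_{n,k}(\beta,\rho,R)$.

**Theorem 4.** *For every $\rho\in(0,1)$ there is $c>0$ such that the following hold for all $n\ge2$ and $R\ge1$.*

*(i) If $2\le k\le n$, every estimator $T$ satisfies $\sup\mathbb P(|T-\beta|\ge c\,r_{n,k})\ge1/3$.*

*(ii) If $k=1$, every estimator $T$ satisfies $\sup\mathbb P(|T-\beta|\ge x)\ge1/3$ for all $x<\infty$.*

*(iii) Let $2\le k\le n$ and $a<1/3$. Every interval with coverage at least $1-a$ on $\bigcup_\beta\mathcal P_{n,0}(\beta,\rho)$ satisfies $\sup\mathbb P(\operatorname{length}\ge c\,(r_{n,k}+1/R))\ge1/3-a$.*

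Thus $r_{n,k}$ is the minimax rate. Table 1 lists its regimes, with $k^*=(n^{1-\tau}\log n)^{1/(2-\tau)}$.

**Table 1. Order of the minimax error, multiplied by $R$**

| Number of $R$-exogenous announcements | Order |
|---|---|
| $k=1$ | $\infty$ |
| $2\le k\le\log n$ | $n^{k/(k-1)}/k$ |
| $\log n\le k\le k^*$ | $n\log n/k^2$ |
| $k^*\le k\le n/2$ | $(n/k)^\tau$ |
| $n/2\le k\le n$ | $(n-k)/n+n^{-1/2}+R^{-1}$ |

The two ends of the table answer the question in the title. With two relatively exogenous announcements, uniformly consistent estimation is possible exactly when $R/n^2\to\infty$. The super-consistent rate $1/(R\sqrt n)$ is attainable exactly when $\sqrt n=O(R)$ and $n-k=O(\sqrt n)$. The first of these two conditions is the one Casini and McCloskey impose for inference. The second says how far their requirement on every announcement can be relaxed.

## 5 Conclusions

Relative exogeneity is useful even when it holds at only a few unknown dates, provided the endogeneity correlation is bounded below one. We have determined the cost up to constants and given procedures that attain it.

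The results have three limits. They concern a linear effect with conditionally normal background noise. The lower bounds use the freedom of the background volatility, so outside information on that volatility could improve the rates. Finally, the constants in (3.1) and (3.2) were chosen for short proofs, and the interval will be conservative at the sample sizes typical of monetary policy studies.

## Appendix: Mathematical Proofs

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\mathbb H$ for the open upper half-plane. For $z\in\mathbb H$, $f_z$ is the Cauchy density with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$. Powers and logarithms are principal. Put $\alpha=\arcsin\rho=\pi\tau/2$. We drop $t$ when discussing one announcement, so that $X-\beta=U/D$.

Two lemmas come first. One serves the upper bounds and the other the lower bounds.

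**Lemma A.1.** *Let Assumptions 1–2 hold with $\rho\le\bar\rho$.*

*(i) $X-\beta$ has a density bounded by $1/(2\kappa|x|)$ at each $x\ne0$.*

*(ii) If the announcement is $R$-exogenous, then $\mathbb E|X-\beta|^{1/2}\le\frac52R^{-1/2}$.*

*(iii) If it is $R$-exogenous and $0\le u\le1$, then $\mathbb P(X\le\beta+u/R)$ and $\mathbb P(X\ge\beta-u/R)$ are both at least $\frac12+\frac u{25}-\frac2R$.*

*Proof.* (i) Let $\varrho=\mathrm{Corr}(U,V)$. Given $(A,V)$, the variable $X-\beta$ is normal with mean and standard deviation

$$m=\frac{\varrho\,\sigma_UV}{\sigma_VD},\qquad s=\frac{\sigma_U\sqrt{1-\varrho^2}}{|D|}. \tag{A.1}$$

Since $|x|\le|x-m|+|m|$, the conditional density times $|x|$ is at most $\phi(1)+\phi(0)|m|/s$. The expectation of this is at most $\phi(1)+\bar\rho/(\pi\kappa)$. By the Cauchy–Schwarz inequality, that is at most $(\phi(1)^2+\pi^{-2})^{1/2}/\kappa<1/(2\kappa)$.

(ii) For $y>0$, the function $g(w)=\mathbb P(|w+V|\le y)$ is even, decreases on $[0,\infty)$, and satisfies $\int_0^\infty g=y$. By Definition 1, $|A|/(R\sigma)$ is stochastically larger than a uniform variable on $[0,1]$. Hence

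$$\mathbb P(|D|\le y)=\mathbb Eg(|A|)\le\int_0^1g(R\sigma u)\,du\le y/(R\sigma).$$

It follows that $\mathbb E|D|^{-2/3}\le3(R\sigma)^{-2/3}$. Hölder's inequality now gives

$$\mathbb E|U/D|^{1/2}\le(\mathbb EU^2)^{1/4}(\mathbb E|D|^{-2/3})^{3/4}\le3^{3/4}R^{-1/2}.$$

(iii) If $|V|<|A|/2$ and $U\operatorname{sgn}A\le u|A|/(2R)$, then $U/D\le u/R$. The first condition fails with probability at most $2\mathbb E|V|/(R\sigma)\le2/R$. Since $\mathbb P(|A|>R\sigma/2)\ge1/2$, the second holds with probability

$$\mathbb E\,\Phi\Big(\frac{u|A|}{2R\sigma_U}\Big)\ge\frac12+\frac12\Big(\Phi\big(\tfrac u4\big)-\frac12\Big)\ge\frac12+\frac u{25}.$$

Replacing $U$ by $-U$ gives the other bound. $\square$

For $z\in\mathbb H$ and $w>0$, let $\mathcal N_{z,w}$ be the centered normal law of $(D,Y)$ with

$$\mathrm{Var}(c_1D+c_2Y)=w|c_1+c_2z|^2\qquad\text{for all real }c_1,c_2.$$

Under this law the slope has density $f_z$. Also, $U=Y-bD$ has variance $w|z-b|^2$, and its correlation with $D$ is $(\operatorname{Re}z-b)/|z-b|$. Two consequences follow.

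- If $z\in\Gamma_b$, then $\mathcal N_{z,w}$ satisfies Assumptions 1–2 with $\beta=b$. Take $A=0$ and $V=D$.
- If $z\in S_b=\{b+iy:0<y\le1/(2R)\}$, it is the law of an $R$-exogenous announcement with $\beta=b$. Take $A,U,V$ independent and normal with $\sigma_V=\sqrt w/(2R)$. Then $\mathrm{Var}(A)\ge3w/4\ge R^2\sigma^2$.

Let $\mathcal M_{z,v}$ be the mixture of $\mathcal N_{z,w}$ over $\log w\sim\mathcal N(v/2,v)$. This is a normal law with log-normal volatility.

**Lemma A.2.** *There is $c>0$, depending only on $\rho$, with the following property. For each $p\in(0,1)$ and $R\ge1$ there are $z$ and $v$ such that $\mathcal B(\mathcal M_{z,v})$ contains both of $\pm c\,(p^{-\tau}-1)/R$.*

*Proof. Step 1: an exact mixture representation.* Let $z$ be an interior point of $\Gamma_b$ outside $S_b$. Let $\omega$ be the probability that planar Brownian motion from $z$ hits $S_b$ before $\partial\Gamma_b$. We show that if $\omega>p$, then $b\in\mathcal B(\mathcal M_{z,v})$ for all large $v$.

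Let $dZ_s=(\operatorname{Im}Z_s)\,dB_s$ with $Z_0=z$, where $B$ is planar Brownian motion. Then $Z$ is hyperbolic Brownian motion, a time change of planar Brownian motion run until it hits the real line. Its hitting time $T$ of $S_b\cup\partial\Gamma_b$ is finite almost surely, and $\mathbb P(Z_T\in S_b)=\omega$.

For real $(c_1,c_2)\ne0$, put $\chi(\zeta)=\log(|c_1+c_2\zeta|^2/\operatorname{Im}\zeta)$. Differentiation gives

$$(\operatorname{Im}\zeta)^2|\nabla\chi|^2=1,\qquad(\operatorname{Im}\zeta)^2\Delta\chi=1 .$$

By Itô's formula and Lévy's characterization, $\chi(Z_s)-\chi(z)$ is a standard Brownian motion with drift $1/2$. This holds for every $(c_1,c_2)$.

Let $T'=\min(T,v)$. Given the path, draw $G\sim\mathcal N((v-T')/2,\,v-T')$, and set $w'=e^G\operatorname{Im}z/\operatorname{Im}Z_{T'}$. Then

$$w'|c_1+c_2Z_{T'}|^2=|c_1+c_2z|^2\exp\{\chi(Z_{T'})-\chi(z)+G\}.$$

By the strong Markov property, the exponent has law $\mathcal N(v/2,v)$. So every linear combination of $(D,Y)$ has the same law under the mixture $\mathbb E\,\mathcal N_{Z_{T'},w'}$ as under $\mathcal M_{z,v}$. By the Cramér–Wold theorem the two laws coincide. Finally, $Z_{T'}\in\Gamma_b$, and $\mathbb P(Z_{T'}\in S_b)\to\omega>p$ as $v\to\infty$.

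*Step 2: the hitting probability.* For $\delta>0$ take

$$b=\pm\frac\delta{2R},\qquad z=\frac i{2R}\Big(\frac12+\delta\cot\frac\alpha2\Big).$$

By symmetry, both signs give the same probability $\omega(\delta)$, so consider the plus sign. The map $z'\mapsto-2iR(z'-b)$ sends $\Gamma_b$ to the sector $|\arg\zeta|\le\alpha$ and $S_b$ to $(0,1]$. It sends $z$ to $\zeta_\delta=\frac12+\delta\cot\frac\alpha2+i\delta$.

Next, $g(\zeta)=(\zeta^{2/\tau}-1)^{1/2}$ maps the open sector minus $(0,1]$ conformally onto the right half-plane. The two sides of $(0,1]$ go to the segment from $-i$ to $i$. By conformal invariance, $\omega(\delta)$ is the probability that a Cauchy variable with location $\operatorname{Im}g(\zeta_\delta)$ and scale $\operatorname{Re}g(\zeta_\delta)$ lies in $(-1,1)$. In particular, $\omega$ is positive and continuous.

As $\delta\to0$, we have $g(\zeta_\delta)=i(1-4^{-1/\tau})^{1/2}+O(\delta)$, so $1-\omega(\delta)=O(\delta)$. As $\delta\to\infty$, we have $|g(\zeta_\delta)|\asymp\delta^{1/\tau}$ and $\arg g(\zeta_\delta)\to\pi/4$, so $\omega(\delta)\asymp\delta^{-1/\tau}$.

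Therefore $\omega(\delta)^{-\tau}-1\le C\delta$ for all $\delta>0$, where $C$ depends only on $\rho$. Choosing $\delta=(p^{-\tau}-1)/(2C)$ gives $\omega(\delta)>p$, and Step 1 applies to both signs. $\square$

### A.1 Proof of Proposition 1

By translation, take $\beta=0$.

**(i)** Condition on $(A,V)$ and use (A.1). The function $F(y)=(1-i(y-x)/h)^{-\gamma}$ is holomorphic and bounded on $\operatorname{Im}y\ge0$. Shifting the contour gives

$$\int F(m+su)\phi(u)\,du=\int F(m+su+is)\phi(u+i)\,du,$$

and $|\phi(u+i)|=e^{1/2}\phi(u)$. For real $y$ we have

$$|F(y+is)|\le h^\gamma(s^2+(y-x)^2)^{-\gamma/2},$$

$$|x|\le|x-y|+|y|\le(s^2+(y-x)^2)^{1/2}(1+y^2/s^2)^{1/2}.$$

Hence $|\mathbb EF(X)|\le e^{1/2}(h/|x|)^\gamma\,\mathbb E(1+X^2/s^2)^{\gamma/2}$. Since $X^2/s^2=U^2/(\sigma_U^2(1-\varrho^2))$, the claim follows.

**(ii)** We use three classical facts. A function $H$ on $(0,\infty)$ is *completely monotone* if $(-1)^jH^{(j)}\ge0$ for all $j\ge0$.

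- *Extended maximum principle* (Ransford, 1995). A bounded harmonic function on $\mathbb H$ is nonnegative if its lower limit is nonnegative at all but finitely many boundary points.
- *Nevanlinna representation* (Donoghue, 1974). Let $H$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$, with $\operatorname{Im}H\ge0$ on $\mathbb H$. Then $H'(x)=c+\int_{[0,\infty)}(x+u)^{-2}\eta(du)$ for some $c\ge0$ and some positive measure $\eta$.
- *Bernstein's theorem* (Schilling, Song and Vondraček, 2012). A completely monotone function is the Laplace transform of a positive measure on $[0,\infty)$.

Condition on $A$ and rescale. It suffices to prove that

$$J(w)=\mathbb E\,\psi_\gamma\Big(\frac U{w+V}\Big)\ge0\qquad\text{for all }w\in\mathbb R,$$

when $\sigma_V=1$ and $\sigma_U>0$ is arbitrary. Since $\psi_\gamma$ is even, we may assume $0\le\varrho\le\rho$. The function $J$ is even, bounded and continuous. We compute its normal averages and then invert them.

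*Step 1: normal averages.* Let $G(v)$ be the mean of $J$ under $\mathcal N(0,v)$, and put $q=(v+1-\varrho^2)^{1/2}$. With $\mathcal N(0,v)$ news, the slope has density $f_z$, where

$$z=\frac{\sigma_U(\varrho+iq)}{1+v}=\frac{i\sigma_U}{q+i\varrho}.$$

Poisson's formula gives $G(v)=\operatorname{Re}(1-iz)^{-\gamma}$. Thus

$$G(v)=\tfrac12(\mu_+^\gamma+\mu_-^\gamma),\qquad\mu_\pm=\frac{q\pm i\varrho}{q\pm i\varrho+\sigma_U}.$$

*Step 2: a logarithm of $v^{1/2}G(v)$.* For $v\in\mathbb H$, the point $q$ lies in the open first quadrant. Hence $\operatorname{Re}\mu_\pm>0$ and $\arg\mu_+\in(0,\pi/2)$. For $x>0$, the ratio $(x^2+y^2)/((x+\sigma_U)^2+y^2)$ strictly increases in $|y|$. So $|\mu_-|<|\mu_+|$ if $\varrho>0$, while $\mu_-=\mu_+$ if $\varrho=0$. In both cases $1+\mu_-^\gamma/\mu_+^\gamma$ has positive real part. Therefore

$$\Lambda(v)=\tfrac12\log v+\gamma\log\mu_++\log\big(1+\mu_-^\gamma/\mu_+^\gamma\big)-\log2$$

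is holomorphic on $\mathbb H$. Its imaginary part is bounded and satisfies

$$\operatorname{Im}\Lambda(v)\ge\tfrac12\arg v-\tfrac\pi2. \tag{A.2}$$

For real $v>0$ we have $\mu_-=\overline{\mu_+}$. The angle $\theta=\arg\mu_+$ satisfies

$$0\le\theta\le\arcsin\frac\varrho{\sqrt{1+v}}<\alpha\le\frac\pi{2\gamma}.$$

This is where the hypothesis $\gamma\le1/\tau$ enters. It follows that $1+\mu_-^\gamma/\mu_+^\gamma=2\cos(\gamma\theta)e^{-i\gamma\theta}$ has positive real part. So $\Lambda$ extends holomorphically across $(0,\infty)$, is real there, and satisfies $e^{\Lambda(v)}=v^{1/2}G(v)$ there.

By (A.2), $\operatorname{Im}\Lambda$ has nonnegative lower limit at every point of $(-\infty,0)$. The maximum principle gives $\operatorname{Im}\Lambda\ge0$ on $\mathbb H$.

*Step 3: inversion.* Extend $\Lambda$ to $\mathbb C\setminus(-\infty,0]$ by reflection, and set $H(x)=-\Lambda(1/x)$. Then $\operatorname{Im}H\ge0$ on $\mathbb H$, so the Nevanlinna representation shows that $H'$ is completely monotone. Induction on derivatives in $(e^{-H})'=-H'e^{-H}$ shows that $e^{-H}$ is completely monotone too. For $x>0$,

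$$e^{-H(x)}=x^{-1/2}G(1/x)=\int_0^\infty e^{-xy}\,\frac{J(\sqrt{2y})}{\sqrt{\pi y}}\,dy .$$

Bernstein's theorem and uniqueness of Laplace transforms give $J\ge0$ almost everywhere. By continuity, $J\ge0$ everywhere.

**(iii)** We have $1-\psi_\gamma(u)\le\min(2,\gamma|u|)\le\sqrt{2\gamma|u|}$. Lemma A.1(ii) then gives $\mathbb E\psi_\gamma(X/h)\ge1-\frac52\sqrt{2\gamma/(hR)}\ge\frac12$. $\square$

### A.2 Proof of Theorem 1

*Upper bound.* Let $b,b'\in\mathcal B(Q)$ be distinct. Take $\bar\rho=\rho$, $\gamma=1/\tau$ and $h=50\gamma/R$. Apply Proposition 1(ii)–(iii) to the representation with effect $b$, and Proposition 1(i) to the one with effect $b'$. This gives

$$p/2\le\mathbb E_Q\psi_\gamma((X-b)/h)\le K_\gamma(h/|b-b'|)^\gamma .$$

Hence $|b-b'|\le Cp^{-\tau}/R$.

Put $\xi=1-p+1/R$. Since $p^{-\tau}-1\ge\tau(1-p)$, we have $\tau\xi\le p^{-\tau}-1+1/R$. If $\xi>1/200$, the bound just obtained is therefore of the required order.

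Otherwise apply Lemma A.1(iii) with $u=200\xi$. Both $Q(X\le b+u/R)$ and $Q(X\ge b-u/R)$ are at least $\frac12+pu/25-2\xi>\frac12$. So every median of $X$ lies within $200\xi/R$ of $b$. The same holds for $b'$, and $|b-b'|\le400\xi/R$.

*Lower bound.* Lemma A.2 gives the term $(p^{-\tau}-1)/R$. For the term $R^{-2}$, take $Q=\mathcal N_{i/(2R),1}$ and $b=\pm\rho/(4R^2)$. Then $U=Y-bD$ satisfies $1/(2R)\le\sigma_U\le0.56/R$ and $\mathrm{Cov}(U,D)=-b$.

Choose $V$ with $\sigma_V=1/(2R)$ and $\mathrm{Cov}(U,V)=-b$, and an independent $A\sim\mathcal N(0,1-\sigma_V^2)$. This reproduces $Q$, with $|\mathrm{Corr}(U,V)|\le\rho$ and $\mathrm{Var}(A)\ge3/4\ge R^2\sigma^2$. So $Q$ is the law of an $R$-exogenous announcement for both values of $b$. $\square$

### A.3 Proof of Theorem 2

*Kernel intervals.* For an interval $I$, let $N(I)$ count the slopes in $I$ and let $F(I)=\mathbb EN(I)$. The measure $F$ has no atoms, so the line splits into $n$ consecutive cells of $F$-mass one. There are at most $n^2$ unions of consecutive cells.

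For each such union, Chernoff's bound and the inequality $y\log(y/F)-y+F\ge(\sqrt y-\sqrt F)^2$ give $\mathbb P(|\sqrt N-\sqrt F|>\sqrt L)\le2e^{-L}$. Take $L=\log(4n^2/a)$.

Every interval lies between two such unions, the inner one possibly empty, whose masses differ by at most two. Hence, with probability at least $1-a/2$, every interval satisfies $|\sqrt N-\sqrt F|\le\ell$. This implies $|N-F|\le2\ell\sqrt N+\ell^2$.

Now $\psi_\gamma(u)=-\int_0^\infty\psi_\gamma'(s)\mathbf 1\{|u|\le s\}\,ds$. On the same event, therefore,

$$\Big|\sum_t\Big\{\psi_\gamma\Big(\frac{X_t-x}h\Big)-\mathbb E\psi_\gamma\Big(\frac{X_t-x}h\Big)\Big\}\Big|\le\mathcal E(x,h,\gamma)\quad\text{for all }x,h,\gamma. \tag{A.3}$$

Proposition 1(i) then gives $W(x,h,\gamma)\le nK_\gamma(h/|x-\beta|)^\gamma$. So every interval (3.1) contains $\beta$.

*Cluster intervals.* Fix $t$, condition on $X_t$, and put $d=|X_t-\beta|$. By Lemma A.1(i), for $s\ne t$ and $u\le1/2$,

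$$\mathbb P(|X_s-X_t|\le ud\mid X_t)\le2u/\kappa .$$

The bound is trivial for $u>1/2$. The variables $\xi_s=2|X_s-X_t|/(\kappa d)$ are thus conditionally independent and stochastically larger than uniform on $[0,1]$. Hence $\mathbb E(e^{-\lambda\sqrt{\xi_s}}\mid X_t)\le2/\lambda^2$ for $\lambda>0$.

Let $S$ be a set of $j$ indices other than $t$, and let $\theta>0$. Markov's inequality with $\lambda=2/\sqrt\theta$ gives

$$\mathbb P\Big(\sum_{s\in S}\sqrt{\xi_s}\le j\sqrt\theta\Big)\le(e^2\theta/2)^j .$$

The interval (3.2) misses $\beta$ only if this event occurs for some $S$ with $\theta=\theta_j=\frac j{e^3n}(\frac a{2n})^{1/j}$. A union bound over $t$, $j$ and $S$ bounds the total probability by

$$\sum_{j\ge1}n\Big(\frac{en}j\Big)^j\Big(\frac{e^2\theta_j}2\Big)^j=\sum_{j\ge1}2^{-j}\frac a2=\frac a2.\qquad\square$$

### A.4 Proof of Theorem 3

Constants depend only on $(\rho,\bar\rho,a)$. We work on the event from Section A.3, which has probability at least $1-a$. On it, (A.3) holds and $\beta\in\mathrm{CI}$.

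Put $\gamma=1/\tau$ and $h=50\gamma/R$. Since $|\psi_\gamma'(s)|\le\gamma(1+s^2)^{-(\gamma+1)/2}$, the constant $C_0=\int_0^\infty|\psi_\gamma'(s)|\sqrt{1+s}\,ds$ is finite. Let $c_1=(32C_0)^{-2}$. Because $\ell^2\le C\log n$, we can choose $C_1$ so that $k>C_1\log n$ implies

$$C_0\ell^2\le k/16\qquad\text{and}\qquad c_1k^2/\ell^2\ge2+\log n .$$

*Step 1: length when $k\le C_1\log n$.* Fix $k$ announcements that are $R$-exogenous, and let $t$ be one of them. Then $\sqrt{m_{t,k-1}}$ is at most the average of $|X_s-X_t|^{1/2}$ over the other $k-1$. By Lemma A.1(ii), this average has mean at most $5R^{-1/2}$.

Outside an event of probability $a$, we therefore have $m_{t,k-1}\le25/(a^2R)$. The corresponding interval (3.2) has length at most $C(n/k)n^{1/(k-1)}/R$. Since $n^{1/(k-1)}\ge e^{1/C_1}$, this is at most $C'r_{n,k}$.

*Step 2: length when $k>C_1\log n$.* Suppose first that

$$N(\beta,sh)\le c_1(1+s)k^2/\ell^2\qquad\text{for all }s>0. \tag{A.4}$$

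Then $\mathcal E(\beta,h,\gamma)\le C_0(2\sqrt{c_1}\,k+\ell^2)\le k/8$. Proposition 1(ii)–(iii) and (A.3) give $W(\beta,h,\gamma)\ge k/2-2\mathcal E(\beta,h,\gamma)\ge k/4$. The corresponding interval (3.1) has length at most $C(n/k)^\tau/R$.

Suppose instead that (A.4) fails at some $s$. Take any $X_t$ within $sh$ of $\beta$, and let $j=N(\beta,sh)-1$. Then

$$m_{t,j}\le2sh,\qquad j\ge\log n,\qquad j\ge\frac{c_1sk^2}{2\ell^2}.$$

The corresponding interval (3.2) has length at most $Cn\log n/(k^2R)$.

Since $n^{1/(k-1)}-1\ge(\log n)/k$, the length is at most $C(r_{n,k}+1/R)$ in both cases.

*Step 3: the estimator.* Let $\xi=1-k/n+n^{-1/2}+1/R$, so that $\tau\xi\le Rr_{n,k}$. Put $u=50(2+a^{-1/2})\xi$.

If $u>1$, then $1/R\le Cr_{n,k}$. Since $\beta$ and $\widehat\beta$ both lie in $\mathrm{CI}$, the length bound gives the claim.

If $u\le1$, then $k\ge n/2$. By Lemma A.1(iii), the number of slopes not exceeding $\beta+u/R$ has mean at least

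$$n/2+n(u/50-2\xi)\ge n/2+\sqrt{n/a},$$

and its variance is at most $n/4$. The same holds for the number of slopes not below $\beta-u/R$. By Chebyshev's inequality, the median is within $u/R\le Cr_{n,k}$ of $\beta$ with probability at least $1-a/2$. Projection onto an interval containing $\beta$ cannot increase this distance.

The excluded events have total probability at most $3a$. $\square$

### A.5 Proof of Theorem 4

Constants depend only on $\rho$. For part (i), it suffices to prove the bound for each of the four terms of $r_{n,k}$ separately.

*Step 1: the term $R^{-2}$.* Section A.2 gives a single law that is $R$-exogenous under both effects $\pm\rho/(4R^2)$. Under one of them, $T$ errs by at least $\rho/(4R^2)$ with probability at least $1/2$.

*Step 2: the term $1/(R\sqrt n)$.* Take $n$ independent draws from $\mathcal N_{b+i/(2R),1}$ with $b=\pm1/(6R\sqrt n)$. The Kullback–Leibler divergence between the two samples is $2/9$. By Pinsker's inequality their total variation distance is at most $1/3$. So under one of them, $T$ errs by at least $|b|$ with probability at least $1/3$.

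*Step 3: the term $((n/k)^\tau-1)/R$.* Assume $k<n$. Set $p=8k/n$ if $k\le n/16$, and $p=1-(1-k/n)/6$ otherwise. In both cases $p^{-\tau}-1\ge c((n/k)^\tau-1)$. Also, a Binomial$(n,p)$ variable is below $k$ with probability at most $1/6$. This follows from Chebyshev's inequality in the first case, and from Markov's inequality for the number of failures in the second.

Draw $n$ independent observations from the law in Lemma A.2. For one of the two effects $b$ in that lemma, $\mathbb P(|T-b|\ge|b|)\ge1/2$. The sample law is a mixture that gives weight at least $5/6$ to $\mathcal P_{n,k}(b,\rho,R)$. So the supremum of this probability over that class is at least $1/3$.

*Step 4: reduction to slopes.* In Steps 5 and 6 we draw parameters $z_t$ from a prior and then draw observation $t$ from $\mathcal M_{z_t,v}$. An observation is equivalent to $(X,\operatorname{sgn}D,\log D^2)$. The sign is an independent fair coin.

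Moreover $\log D^2=\log w+\log D_0^2$, where $D_0$ is standard normal and $\log w\sim\mathcal N(v/2,v)$ is independent of $(X,D_0)$. Deleting the term $\log D_0^2$ changes the law by at most $\mathbb E|\log D_0^2|/\sqrt v$ in total variation, uniformly in $z_t$. Letting $v\to\infty$, we may treat $T$ as a randomized function of the slopes, at an arbitrarily small cost in probability.

*Step 5: the term $\Pi/R$, where $\Pi=(n/k)(n^{1/(k-1)}-1)$.* Fix $\vartheta$ with $(1-\tau)/(2-\tau)<\vartheta<1/2$.

If $k>n^\vartheta$, then $\Pi\le Cn\log n/k^2$. This is at most $C((n/k)^\tau-1)$ when $k\le n/2$, and at most $Cn^{-1/2}$ when $k>n/2$. If $n$ is bounded by a constant, then again $\Pi\le Cn^{-1/2}$. Steps 2 and 3 cover these cases, so assume that $n$ is large and $2\le k\le n^\vartheta$.

Put $c_2=\rho/(96\pi)$, and define $\lambda$ and $H$ by

$$(1+\lambda)^{k-1}=\frac{c_2n}{k^2},\qquad H=\frac{2n\lambda}{3k}.$$

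Let $x=\log n/(k-1)$ and $y=\log(1+\lambda)$. For large $n$ we have $y\ge(\frac12-\vartheta)x$ and $0\le x-y\le C$. Concavity of $1-e^{-u}$ gives

$$\frac{e^y-1}{e^x-1}\ge e^{y-x}\,\frac yx\ge c .$$

Hence $H\ge c\Pi$. In particular, $H\ge2$ for large $n$.

Measure slopes and effects in units of $1/(2R)$, so that $b+i\in S_b$. Let $M=\rho H$. Define two priors by drawing $b$ uniformly from $[M/2,M]$ or from $[-M,-M/2]$. Draw a uniformly random set $S$ of $k$ dates. Put $z_t=b+i$ for $t\in S$ and $z_t=iH$ otherwise. Since $iH\in\Gamma_b$, both priors are supported on the model.

Let $P_\pm$ be the resulting laws of the slopes, and let $P_0$ be their law when all $z_t=iH$. For independent draws $(b,S)$ and $(b',S')$ from the same prior,

$$1+\chi^2(P_\pm\|P_0)=\mathbb E\,I(b,b')^{|S\cap S'|},\qquad I(b,b')=\int\frac{f_{b+i}f_{b'+i}}{f_{iH}} .$$

To bound $I$, note that

$$\frac1{f_{iH}(u)}\le\frac\pi H\{2(u-b)^2+3H^2\},\qquad(u-b)^2f_{b+i}(u)\le\frac1\pi,\qquad\int f_{b+i}f_{b'+i}=f_{2i}(b-b').$$

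With $\theta=4/(4+(b-b')^2)\in(0,1]$, these give

$$I(b,b')\le\frac2H+\frac32H\theta\le1+\frac32H\theta .$$

Expand $(1+\frac32H\theta)^{|S\cap S'|}$ over subsets $J$ of $S$, and use $\mathbb P(J\subset S')\le(k/n)^{|J|}$. Its expectation given $(b,b')$ is at most

$$(1+\lambda\theta)^k\le1+k\lambda\theta(1+\lambda)^{k-1}.$$

The density of $b'$ is at most $2/M$, so $\mathbb E\theta\le4\pi/M$. Consequently

$$\chi^2(P_\pm\|P_0)\le\frac{4\pi k\lambda}M(1+\lambda)^{k-1}=\frac{6\pi c_2}\rho=\frac1{16}.$$

Each of $P_\pm$ is within $1/8$ of $P_0$ in total variation, so they are within $1/4$ of each other. Under one of the priors, $T$ fails to have the sign of $b$ with probability at least $3/8>1/3$. On that event its error is at least $M/2$, which is at least $c\Pi/R$ in the original units. This proves (i).

*Step 6: part (ii).* Keep the same units and let $M\to\infty$. Draw $b$ uniformly from $[-M^2,M^2]$ and $J$ uniformly from $\{1,2\}$. Put

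$$z_J=b+i,\qquad z_{3-J}=b+iM,\qquad z_t=iM^2/\rho\quad(t\ge3).$$

Given $J$, the errors $X_1-b$ and $X_2-b$ are independent of $b$ and are $O_{\mathbb P}(M)$. So the law of $(X_1,X_1-X_2)$ is within $o(1)$, in total variation, of the product of the uniform law on $[-M^2,M^2]$ and the law with density $f_{i(M+1)}$. This product does not depend on $J$, and the other slopes carry no information. Every guess of $J$ is therefore wrong with probability at least $1/2-o(1)$.

With probability $1-o(1)$ we have $|X_J-b|\le\sqrt M$ and $|X_{3-J}-b|>3\sqrt M$. If also $|T-b|<\sqrt M$, then the nearer of $X_1$ and $X_2$ to $T$ reveals $J$. Hence $\mathbb P(|T-b|\ge\sqrt M)\ge1/2-o(1)$, which proves (ii).

*Step 7: part (iii).* Let $T$ be a point of the interval, or zero if it is empty. Part (i) and coverage give $\sup\mathbb P(\operatorname{length}\ge c\,r_{n,k})\ge1/3-a$.

Next, the law of $n$ independent draws from $\mathcal N_{i/(2R),1}$ belongs both to $\mathcal P_{n,n}(0,\rho,R)$ and to $\mathcal P_{n,0}(\rho/(2R),\rho)$. Under it, the interval contains both $0$ and $\rho/(2R)$ with probability at least $1-2a$. Taking the larger of the two lengths and reducing $c$ completes the proof. $\square$
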